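# The price of double robustness for conditional difference-in-differences effects with many covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Baba and Ninomiya (2025) made a weighting estimator of the conditional effect on the treated doubly robust by balancing second-order moments of the covariates, whereas first-order moments suffice for the average effect. We show that this difference reflects a limit on all estimators. There are $n$ units per group and $p$ covariates, and no sparsity is assumed. We assume overlap, boundedness and a known second-moment matrix of the control covariates, and we use linear working models for the trend and the treatment odds.

For an effect model with $k\le\min(p/4,n/\log^2n)$ parameters, we determine the minimax risk up to constants, for every degree of misspecification of the two working models. If it is known which model is correct, the risk has order $k/n+kp/n^2$, truncated at one. If this is not known, an additional term $p^2/n^3$ is unavoidable for $k\ge2$, but it is absent for the average effect. Thus doubly robust estimation requires $n\gg p^{1/2}$ for the average effect and $n\gg p^{2/3}$ for a single effect modifier.

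A criterion that is exactly unbiased under either working model attains the bound. It also permits covariate selection, with a logarithmic loss. The same two thresholds hold for normal covariates and logistic propensity scores when misspecification consists of omitted interactions with a binary modifier.

**Keywords**: Average effect of treatment on the treated, Covariate balancing, Double robustness, High-dimensional covariates, Minimax risk, Model selection

## 1 Introduction

The semiparametric difference-in-differences (DID) approach of Abadie (2005) identifies the average effect of treatment on the treated (ATT), and its dependence on covariates, from conditional parallel trends. Estimation can rest on a model for the untreated trend or on a model for the propensity score. A doubly robust estimator needs only one of them to be correct, and does not need to know which. Sant'Anna and Zhao (2020) give such estimators for the ATT, and Dukes et al. (2026) give them for working models of the conditional ATT.

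Baba and Ninomiya (2025) obtain double robustness by covariate balancing. For the conditional ATT, their weights balance $xx^{\rm T}$ rather than $x$. They regard this as necessary, derive a criterion for selecting effect modifiers, and suggest an extension to high-dimensional covariates. Their argument concerns one family of estimators. It leaves open whether double robustness is intrinsically harder for conditional effects than for the average effect.

This paper shows that it is, and determines by how much. We use linear working models for the trend and the treatment odds, with $p$ coefficients each and no sparsity. We assume overlap and boundedness, and that the control covariates have been standardized by their known second-moment matrix. With a fixed number of effect parameters, uniformly consistent estimation is possible exactly in the following ranges.

| | Known which model is correct | Unknown which model is correct |
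|---|---|---|
| ATT | $n\gg p^{1/2}$ | $n\gg p^{1/2}$ |
| Conditional ATT | $n\gg p^{1/2}$ | $n\gg p^{2/3}$ |

Between the two thresholds, each working model supplies an estimator that is consistent when that model holds. The two estimators agree about the ATT. They can disagree about heterogeneity, and then no procedure can tell which is right. This happens even if the conditional ATT is exactly linear in one binary covariate.

Theorem 1 gives the full minimax risk, allowing the number of effect parameters to grow and both models to be wrong. When one model is exactly right, the price of double robustness does not grow with the number of parameters. Checking a single second-order balance condition, chosen from the data, is then enough.

The closest results concern average effects and quadratic functionals. The variance $1/n+p/n^2$, with a bias equal to a product of approximation errors, goes back to Robins et al. (2008, 2009). The threshold $p^{1/2}$ under known covariance appears in Verzelen and Gassiat (2018) and Kong and Valiant (2018). Celentano and Wainwright (2023) and Chen et al. (2024) treat average effects without sparsity when $p$ is proportional to $n$, using normal covariates with known covariance.

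For conditional effects, Kennedy et al. (2024), Liu and Neykov (2026) and Hou and Li (2026) obtain minimax rates over Hölder classes in fixed dimension. The selection guarantee of Lan and Syrgkanis (2024) contains a product of nuisance estimation errors, which need not vanish when $p>n$. To our knowledge, it has not been shown before that the union of the two models has a polynomially slower minimax rate for conditional effects than either model alone.

Section 2 states the assumptions and introduces three basic statistics. Section 3 determines the minimax risk, and Section 4 treats covariate selection. Section 5 turns to logistic propensity scores, first with an unrestricted trend and then with normal covariates and omitted interactions. Section 6 discusses the limitations.

## 2 Preparation

### 2.1 Model and assumptions

We observe independent random samples of $n\ge8$ treated units ($d=1$) and $n$ controls ($d=0$). Each unit has an outcome change $\Delta$ and covariates $w=(x,x_*)\in\mathbb R^p\times\mathbb R$. The working models use $x$, and $x_*$ encodes any observed covariates that they omit.

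Write ${\rm E}_d$ for expectation in group $d$. Let $a(w)$ be the conditional ATT and $m(w)={\rm E}_0[\Delta\mid w]$ the untreated trend. Let $r(w)$ be the density of the treated covariate distribution with respect to the control one. It is proportional to the odds of the propensity score.

**Assumption 1** (Identification). Parallel trends and no anticipation hold conditionally on $w$, so that ${\rm E}_1[\Delta\mid w]=m(w)+a(w)$.

**Assumption 2** (Standardization). The first coordinate of $x$ is $1$, and ${\rm E}_0[xx^{\rm T}]=I_p$.

Let $z$ consist of the first $k$ coordinates of $x$. As in Abadie (2005) and Baba and Ninomiya (2025), the risk and the target are
$$
R(f)=\|f-a\|^2,\qquad \theta^*=\arg\min_\theta R(z^{\rm T}\theta),\qquad\text{where }\|f\|^2={\rm E}_1[f^2].
$$
For $k=1$, $\theta^*$ is the ATT. Define
$$
\alpha={\rm E}_1[x],\qquad \beta={\rm E}_0[x\Delta],\qquad \tilde r=r-x^{\rm T}\alpha,\qquad \tilde m=m-x^{\rm T}\beta .
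$$
Then $x^{\rm T}\alpha$ and $x^{\rm T}\beta$ are the least squares approximations of $r$ and $m$ among controls. The linear odds model is the one implicit in regression weighting (Kline, 2011).

**Assumption 3** (Overlap and boundedness). For a known $L\ge2$,
$$
L^{-1}\le r\le L,\quad |\Delta|\le1,\quad |x|^2\le Lp,\quad \max_{l\le k}|x_l|\le L,\quad |x^{\rm T}\alpha|\le L,\quad |x^{\rm T}\beta|\le L .
$$

Misspecification is measured by $\varepsilon_r={\rm E}_0[\tilde r^4]^{1/4}$ and $\varepsilon_m={\rm E}_0[\tilde m^4]^{1/4}$, both of which are at most $2L$. Throughout,
$$
\gamma=1+p/n .
$$
The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $L$ unless stated otherwise.

### 2.2 Semiparametric estimation

Consider $\psi(g)={\rm E}_1[ga]$ for a given function $g$. Take two disjoint subsamples, each with $n'$ units per group. In the first, let $\hat\alpha$ be the treated mean of $x$ and $\hat\beta$ the control mean of $x\Delta$. Put $\hat r=x^{\rm T}\hat\alpha$ and $\hat m=x^{\rm T}\hat\beta$. With $\mathbb P_d$ denoting the mean over group $d$ of the second subsample, define
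$$
\begin{aligned}
\hat\psi_{\rm OR}(g)&=\mathbb P_1[g(\Delta-\hat m)],\\
\hat\psi_{\rm PS}(g)&=\mathbb P_1[g\Delta]-\mathbb P_0[g\hat r\Delta],\\
\hat\psi_{\rm DR}(g)&=\mathbb P_1[g(\Delta-\hat m)]-\mathbb P_0[g\hat r(\Delta-\hat m)] .
\end{aligned}
$$
These are the usual regression, weighting and augmented estimators, with independently estimated nuisance functions as in Newey and Robins (2018). Neither $\hat r$ nor $\hat m$ is consistent in general when $p>n$.

**Lemma 1.** Under Assumptions 1–3, for $j\in\{{\rm OR},{\rm PS},{\rm DR}\}$,
$$
{\rm E}[\hat\psi_j(g)]=\psi(g)+{\rm E}_0[gB_j],\qquad {\rm var}[\hat\psi_j(g)]\le Cv_j(n')\|g\|^2,
$$
where $B_{\rm OR}=r\tilde m$, $B_{\rm PS}=\tilde rm$, $B_{\rm DR}=\tilde r\tilde m$, and
$$
v_{\rm OR}(t)=v_{\rm PS}(t)=\frac{1+p/t}{t},\qquad v_{\rm DR}(t)=\frac{(1+p/t)^2}{t}.
$$

*Proof.* Given the first subsample, the three expectations minus $\psi(g)$ are
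$$
{\rm E}_0[gr(m-\hat m)],\qquad {\rm E}_0[g(r-\hat r)m],\qquad {\rm E}_0[g(r-\hat r)(m-\hat m)]. \tag{1}
$$
The vectors $\hat\alpha$ and $\hat\beta$ are independent and unbiased, which gives the first claim.

Their covariance matrices are at most $LI_p/n'$. Hence, for fixed $w$, both $\hat r(w)$ and $\hat m(w)$ have second moments at most $C(1+p/n')$. By independence, the expected conditional variances of the three statistics obey the stated bounds.

It remains to bound the variances of the quantities in (1). Their linear parts in $\hat\alpha-\alpha$ and $\hat\beta-\beta$ have coefficient vectors ${\rm E}_0[gbx]$, with $b$ a bounded function. By Bessel's inequality, these parts have variance at most $C\|g\|^2/n'$.

The third quantity also contains $(\hat\alpha-\alpha)^{\rm T}M_g(\hat\beta-\beta)$, where $M_g={\rm E}_0[gxx^{\rm T}]$. Bessel's inequality applied to each row gives $\|M_g\|_{\rm F}^2\le{\rm E}_0[g^2|x|^2]\le Cp\|g\|^2$. This term therefore has variance at most $Cp\|g\|^2/n'^2$. ∎

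The norms of $B_{\rm OR}$, $B_{\rm PS}$ and $B_{\rm DR}$ are at most $C\varepsilon_m$, $C\varepsilon_r$ and $C\varepsilon_r\varepsilon_m$, respectively. For $g=1$, orthogonality of $\tilde m$ to $x$ gives
$$
{\rm E}[\hat\psi_{\rm OR}(1)]-\psi(1)={\rm E}_0[\tilde r\tilde m], \tag{2}
$$
so the regression estimator of the ATT is already doubly robust. For $g=z^{\rm T}t$,
$$
\hat\psi_{\rm PS}(g)-\hat\psi_{\rm DR}(g)=t^{\rm T}\bigl(\mathbb P_1[zx^{\rm T}]-\mathbb P_0[\hat rzx^{\rm T}]\bigr)\hat\beta . \tag{3}
$$
The matrix in (3) is the second-order imbalance that Baba and Ninomiya (2025) aim to remove.

## 3 Minimax risk for conditional difference-in-differences

### 3.1 Main result

For $\delta_r,\delta_m\in[0,2L]$, let $\mathcal P(\delta_r,\delta_m)$ be the set of distributions satisfying Assumptions 1–3 with $\varepsilon_r\le\delta_r$ and $\varepsilon_m\le\delta_m$. The class
$$
\mathcal U(\delta_r,\delta_m)=\mathcal P(\delta_r,\delta_m)\cup\mathcal P(\delta_m,\delta_r)
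$$
describes an analyst who does not know which working model is the more accurate. For any class $\mathcal Q$, put
$$
\mathcal M(\mathcal Q)=\inf_{\hat\theta}\sup_{\mathcal Q}{\rm E}|\hat\theta-\theta^*|^2 .
$$

**Theorem 1.** Suppose that $1\le k\le\min(p/4,n/\log^2n)$. Write $\delta_-=\delta_r\wedge\delta_m$ and $\delta_+=\delta_r\vee\delta_m$.

(i) If $k=1$, then
$$
\mathcal M\{\mathcal P(\delta_r,\delta_m)\}\asymp\mathcal M\{\mathcal U(\delta_r,\delta_m)\}\asymp1\wedge\Bigl(\frac\gamma n+\delta_r^2\delta_m^2\Bigr).
$$

(ii) If $k\ge2$, then
$$
\begin{aligned}
\mathcal M\{\mathcal P(\delta_r,\delta_m)\}&\asymp1\wedge\Bigl\{\frac{k\gamma}n+\delta_r^2\delta_m^2+\Bigl(\delta_-^2\wedge\frac{k\gamma^2}n\Bigr)\Bigr\},\\
\mathcal M\{\mathcal U(\delta_r,\delta_m)\}&\asymp1\wedge\Bigl\{\frac{k\gamma}n+\delta_r^2\delta_m^2+\Bigl(\delta_-^2\wedge\frac{k\gamma^2}n\Bigr)+\Bigl(\delta_+^2\wedge\frac{\gamma^2}n\Bigr)\Bigr\}.
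\end{aligned}
$$

All lower bounds remain valid if $a=z^{\rm T}\theta^*$ is known to hold exactly.

Classical double robustness concerns $\mathcal P_{\rm OR}=\mathcal P(2L,0)$ and $\mathcal P_{\rm PS}=\mathcal P(0,2L)$.

**Corollary 1.** Under the conditions of Theorem 1,
$$
\mathcal M(\mathcal P_{\rm OR})\asymp\mathcal M(\mathcal P_{\rm PS})\asymp1\wedge\Bigl(\frac kn+\frac{kp}{n^2}\Bigr),
$$
$$
\mathcal M(\mathcal P_{\rm OR}\cup\mathcal P_{\rm PS})\asymp1\wedge\Bigl(\frac kn+\frac{kp}{n^2}+1_{\{k\ge2\}}\frac{p^2}{n^3}\Bigr).
$$

To interpret the general formula, fix $k$ and let $n^{3/2}\le p\ll n^2$. Apart from a vanishing term, the optimal root mean squared error for the ATT has the order of the product of the two misspecification levels. For the conditional ATT, it has the order of their minimum if the better model is known, and of their maximum otherwise.

**Remark 1.** The outcome condition of Baba and Ninomiya (2025) allows an unspecified function of the covariates that is common to both groups. Here its nonlinear part counts as misspecification. Taking $\delta_r=\delta_m=2L$ shows that uniform consistency is impossible if both that function and the propensity score are unrestricted.

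### 3.2 Estimation method and its statistical properties

Split each group into four parts of size $n'=\lfloor n/4\rfloor$. From the first two parts, compute the vectors $\hat\psi_j(z)$ and the matrix $\hat\Sigma=\mathbb P_1[zz^{\rm T}]$. Form $\hat\Sigma^{-1}\hat\psi_j(z)$, replacing it by zero unless $\hat\Sigma\succeq I_k/(2L)$. Let $\hat\theta_j$ be its projection onto the ball of radius $2\sqrt L$.

The eigenvalues of $\Sigma={\rm E}_1[zz^{\rm T}]$ lie in $[1/L,L]$. Since $|a|\le2$, the ball contains $\theta^*$.

We use the matrix Chernoff inequality (Tropp, 2012). It states that a mean of $n'$ independent positive semidefinite $k\times k$ matrices, with norms at most $b$ and expectations at least $\mu I_k$, fails to dominate $\mu I_k/2$ with probability at most $k\exp\{-n'\mu/(8b)\}$. Here $b=L^2k$ and $\mu=1/L$, so this probability is at most $C/n$. Outside the failure event,
$$
|\hat\theta_j-\theta^*|\le2L|\hat\psi_j(z)-\hat\Sigma\theta^*| .
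$$
The vector on the right has mean ${\rm E}_0[zB_j]$, whose length is at most $C\|B_j\|$. Each of its coordinates has variance at most $Cv_j(n)$. Therefore
$$
{\rm E}|\hat\theta_j-\theta^*|^2\le C\{kv_j(n)+\|B_j\|^2\}. \tag{4}
$$

From the other two parts, compute the doubly robust criterion
$$
{\rm DRC}(f)=\mathbb P_1[f^2]-2\hat\psi_{\rm DR}(f).
$$
If either working model is correct, it is exactly unbiased for $R(f)-\|a\|^2$. Validation by a doubly robust loss is a familiar device (see Lan and Syrgkanis, 2024). The next bound does not require consistent nuisance estimators.

**Lemma 2.** Let $f_1,f_2,f_3$ be fixed functions with $f_j^2\le b$, and let $\hat f$ minimize DRC over their convex hull. Under Assumptions 1–3,
$$
{\rm E}[R(\hat f)]\le\min_jR(f_j)+C\{(\gamma^2+b)/n+\|B_{\rm DR}\|^2\}.
$$

*Proof.* Let $f^\circ$ minimize $R$ over the hull. Put $g=\hat f-f^\circ$ and $D=R(\hat f)-R(f^\circ)$. Convexity gives $D\ge\|g\|^2$. Since ${\rm DRC}(\hat f)\le{\rm DRC}(f^\circ)$,
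$$
D\le({\rm E}_1-\mathbb P_1)[g(\hat f+f^\circ)]+2(\hat\psi_{\rm DR}-\psi)(g)\le2\|g\|Z,
$$
where
$$
Z=\sum_i\Bigl\{|(\hat\psi_{\rm DR}-\psi)(g_i)|+\sum_j|(\mathbb P_1-{\rm E}_1)[g_if_j]|\Bigr\}.
$$
Here $(g_i)$ is an orthonormal basis, with at most two elements, of the span of the differences of the $f_j$. Thus $D\le4Z^2$. Lemma 1 and ${\rm var}(\mathbb P_1[g_if_j])\le b/n'$ complete the proof. ∎

Let $\hat\theta$ minimize ${\rm DRC}(z^{\rm T}\theta)$ over the convex hull of $\hat\theta_{\rm OR}$, $\hat\theta_{\rm PS}$ and $\hat\theta_{\rm DR}$. This estimator uses no information about misspecification.

**Theorem 2.** Under Assumptions 1–3 and $k\le n/\log^2n$,
$$
{\rm E}|\hat\theta-\theta^*|^2\le C\Bigl\{\frac{k\gamma}n+\frac{\gamma^2}n+\varepsilon_r^2\varepsilon_m^2+\min\Bigl(\varepsilon_r^2,\varepsilon_m^2,\frac{k\gamma^2}n\Bigr)\Bigr\}.
$$

*Proof.* We have $R(z^{\rm T}\theta)-R(z^{\rm T}\theta^*)\asymp|\theta-\theta^*|^2$. Apply Lemma 2 conditionally on the first two parts, with $b=4L^3k$, and then use (4). ∎

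*Proof of the upper bounds in Theorem 1.* The zero estimator has bounded risk. For $k=1$, use Lemma 1 and (2). For $\mathcal P(\delta_r,\delta_m)$, use the best of the three bounds (4). For $\mathcal U(\delta_r,\delta_m)$, use $\hat\theta_{\rm OR}$ if $\delta_+^2\le\gamma^2/n$, and Theorem 2 otherwise. ∎

**Remark 2.** If one working model is exactly correct, $\hat\theta_{\rm DR}$ can be dropped from the hull without changing the bound. The imbalance matrix then enters only through the single number (3), with $t=\hat\theta_{\rm OR}-\hat\theta_{\rm PS}$.

If the matrices $M_{x_l}$, $l\le k$, were known, we could replace $\mathbb P_0[g\hat r\hat m]$ in $\hat\psi_{\rm DR}$ by $\hat\alpha^{\rm T}M_g\hat\beta$. The proof of Lemma 1 would then give variance $C\gamma\|g\|^2/n$ with unchanged bias. The terms containing $\gamma^2$ are therefore entirely due to these unknown moments.

### 3.3 Lower bounds

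We hide binary variables inside categorical covariates with many levels. Random signs of this kind are used by Robins and Ritov (1997) and Paninski (2008). Here two covariates are crossed, so that a unit is informative only if it coincides with other units in both.

A latent model $Q=(Q_0,Q_1)$ specifies for each group the law of $(V,S_1,\dots,S_\ell)$. Here $S_t=\pm1$, and $V$ contains $\Delta$ and any other covariates. Fix signs $\xi_{t,c}$ for $t\le\ell$ and $c\le K$. Each unit draws independent uniform indices $c_1,\dots,c_\ell\in\{1,\dots,K\}$, and we observe $V$ and the factors
$$
F_t=(c_t,\ \xi_{t,c_t}S_t),\qquad t=1,\dots,\ell .
$$
For fixed $\xi$, $S_t$ is a function of $F_t$. The observed model therefore has the same functions $r$, $m$ and $a$ as the latent one. Let $\bar P_Q$ be the law of all the data, averaged over independent uniform signs $\xi$.

**Lemma 3.** Suppose that, in each group, $Q$ and $Q'$ give the same law to $(V,(S_t)_{t\in I})$ whenever $|I|<j$. With $\lambda=1\wedge(2n/K)$,
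$$
{\rm KL}(\bar P_Q,\bar P_{Q'})\le\binom\ell jn\lambda^j\sum_{d=0}^1{\rm KL}(Q_d,Q'_d).
$$

*Proof.* Condition on all indices, whose law does not depend on $Q$. Let $I_i$ be the set of $t$ for which unit $i$ shares its index $c_t$ with another unit. If $t\notin I_i$, the corresponding sign $\xi_{t,c_t}$ is used only once. The observed sign is then uniform and independent of everything else.

The data can thus be generated from the independent variables $(V_i,(S_{it})_{t\in I_i})$ by a randomization that does not depend on $Q$. By data processing, the conditional divergence is at most the sum of their divergences. A unit contributes zero if $|I_i|<j$, and at most ${\rm KL}(Q_d,Q_d')$ otherwise. The events $t\in I_i$ are independent over $t$, and each has probability at most $\lambda$. ∎

*Proof of the lower bounds in Theorem 1.*

**The design.** Let a subgroup label $G$ be uniform on $\{1,\dots,k\}$ in both groups. Let $z$ be the orthonormal basis consisting of $1$ and $\sqrt2\cos\{\pi l(G-1/2)/k\}$, $1\le l<k$. Every function of $G$ is linear in $z$, and squared distance between coefficient vectors is mean squared distance over subgroups.

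Use two factors, with latent variables $S,T$ and $K=\lfloor(p-k+2)/4\rfloor\ge p/8$. Then $\lambda\le32/\gamma$. For each factor, append to $z$ an orthonormal basis of the mean-zero functions on its $2K$ equiprobable levels. Fill any remaining coordinates of $x$ with independent random signs. This gives $|x|^2=p$.

**The latent laws.** Let $\Delta=\pm1$. Given $G$, the probabilities of $(S,T,\Delta)$ are
$$
\frac{u(1+\Delta m)}8\quad\text{for controls},\qquad \frac{ur\{1+\Delta(m+a)\}}8\quad\text{for treated units}. \tag{5}
$$
Each subgroup is assigned a number $h\in[-1/2,1/2]$ and one of the following types, where $\rho=1/4$.

| Type | $u$ | $r$ | $m$ | $a$ |
|---|---|---|---|---|
| B | $1+hST$ | $1+\rho S$ | $\rho T$ | $-\rho^2h$ |
| P | $1+hST$ | $1+\rho S$ | $(\rho T-\rho^2h^2ST)/u$ | $\rho^2h$ |
| O | $1$ | $1+\rho S+\rho hT+\rho^2hST$ | $\rho T$ | $0$ |

The probabilities (5) are bounded away from zero and are Lipschitz in $h$. The three types coincide at $h=0$. Hence two configurations with $|h|\le\eta$ that differ on a fraction $\pi$ of the subgroups satisfy
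$$
{\rm KL}(Q_d,Q'_d)\le C\pi\eta^2 . \tag{6}
$$
Multiplying out gives the following expressions.

| Type | $um$ | $ur$ | $ur(m+a)$ |
|---|---|---|---|
| P | $\rho T-\rho^2h^2ST$ | $1+\rho S+\rho hT+hST$ | $\rho^2h+\rho^3hS+\rho T+\rho^2ST$ |
| O | $\rho T$ | $1+\rho S+\rho hT+\rho^2hST$ | $\rho^2h+\rho^3hS+\rho T+\rho^2ST$ |

For the same $h$, types P and O differ only in coefficients of $ST$. In each group, they therefore give the same law to $(S,\Delta)$ and the same law to $(T,\Delta)$. Type B has ${\rm E}_d[\Delta\mid G]=0$ in both groups, for every $h$.

**Membership in the classes.** Arrange the subgroups in pairs, with the same type and opposite values of $h$ within each pair. An unpaired subgroup receives $h=0$. Then
$$
{\rm E}_0[S\mid G]={\rm E}_0[T\mid G]={\rm E}_0[ST]=0 .
$$
So $G,F_1,F_2$ are uniform and pairwise independent among controls, and Assumption 2 holds. The least squares approximation of a function $f(G,S,T)$ is
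$$
{\rm E}_0[f\mid G]+{\rm E}_0[fS]S+{\rm E}_0[fT]T .
$$
If all subgroups have type B, both working models are correct. For any mixture of types P and O, the tables give $x^{\rm T}\alpha=1+\rho S$ and $x^{\rm T}\beta=\rho T$. On type P subgroups, $\tilde r=0$ and $|\tilde m|\le|h|$. On type O subgroups, $\tilde m=0$ and $|\tilde r|\le|h|$. Assumption 3 holds with $L=2$.

**The four terms.** The target does not depend on $\xi$, so it suffices to bound the risk under the averaged laws. We use the two-point lemma and Assouad's lemma (Tsybakov, 2009, Chapter 2). They give a lower bound $cN\tau^2$ for an $N$-dimensional hypercube of targets with orthogonal edges of length $\tau$, provided that neighbouring laws have divergence at most $1/2$. In each case below, a small enough constant in $\eta$ ensures this condition.

(a) Let $k\ge2$. Give all subgroups type B, and give each pair $h=(\eta,-\eta)$ or $(-\eta,\eta)$. Lemma 3 with $j=1$ and (6) bound the divergence between neighbours by $Cn\eta^2/(k\gamma)$. Taking $\eta^2=c(1\wedge k\gamma/n)$ gives a lower bound of this order within $\mathcal P(0,0)$.

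(b) Let $k\ge2$. Give each pair $h=(\eta,-\eta)$ and either type P or type O. Lemma 3 now applies with $j=2$, so the divergence between neighbours is at most $Cn\eta^2/(k\gamma^2)$. All configurations lie in $\mathcal P(\eta,\eta)$. Take $\eta^2=c(1\wedge\delta_-^2\wedge k\gamma^2/n)$.

(c) With $h$ as in (b), compare the configuration having only type P with the one having only type O. They lie in $\mathcal P(0,\eta)$ and $\mathcal P(\eta,0)$, respectively. Their targets are at squared distance at least $c\eta^2$, and
$$
{\rm KL}\le Cn\eta^2/\gamma^2 . \tag{7}
$$
Both belong to $\mathcal U(\delta_r,\delta_m)$ when $\eta^2=c(1\wedge\delta_+^2\wedge\gamma^2/n)$.

(d) Use one factor, with $S$ uniform among controls, and compare
$$
r=1+sS,\qquad m=\pm tS,\qquad a=\mp st,\qquad 0\le s,t\le1/2 .
$$
In both cases $\Delta$ has mean zero in each group. Lemma 3 bounds the divergence by $Cn\lambda t^2$.

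First put the factor in $x$, so that both working models are correct. Taking $s=1/2$ and $t^2=c(1\wedge\gamma/n)$ gives the variance term for $k=1$.

Next put the factor in $x_*$, let $x$ consist of $z$ and independent random signs, and take $K$ arbitrarily large. Then $\varepsilon_r=s$ and $\varepsilon_m=t$, and the divergence is arbitrarily small. Taking $s=\delta_r/(4L)$ and $t=\delta_m/(4L)$ gives the product term for every $k$.

The largest of the applicable bounds is comparable to their sum, truncated at one. In every construction, $a$ is linear in $z$. ∎

**Remark 3.** Part (d) is a standard argument; see Robins et al. (2009) and Balakrishnan et al. (2023). Parts (b) and (c) are responsible for the new terms. In (c), the odds of type P take only two values, so they also follow a logistic model exactly.

## 4 Model selection criterion

We now treat $z$ as a list of $k\le p$ candidate effect modifiers, where $k$ may exceed $n$. Let $y=\lceil8\log(nk)\rceil$, and let $\bar k\ge1$ be the largest model size considered.

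Split the first half of the data into $y$ equal blocks and compute $\hat\psi_j(z)$ in each. Let $\hat b_j$ be the coordinatewise median, as in median-of-means estimation (Joly and Lugosi, 2016). Let $\hat\Sigma$ be the treated mean of $zz^{\rm T}$ in this half. Writing $|\theta|_0$ for the number of nonzero coordinates, define
$$
{\rm IC}_j(\theta)=\theta^{\rm T}\hat\Sigma\theta-2\theta^{\rm T}\hat b_j+Av_j(n/y)|\theta|_0 .
$$
Minimize it over $|\theta|_0\le\bar k$, using zero if no minimizer exists, and truncate the fitted function to $[-2,2]$. Let $\hat a$ minimize DRC, computed from the second half, over the convex hull of the three resulting functions.

For $J\subset\{1,\dots,k\}$, let $R_J$ be the smallest risk of a linear function of the coordinates in $J$.

**Theorem 3.** Suppose that Assumptions 1–3 hold, and fix $\epsilon\in(0,1)$. There are constants $A,c,C$, depending only on $L$ and $\epsilon$, such that if $\bar k^2y\le cn$, then for every $J$ with $|J|\le\bar k$,
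$$
{\rm E}[R(\hat a)]\le(1+\epsilon)R_J+C\Bigl\{\frac{|J|y^2\gamma}n+\frac{\gamma^2}n+\varepsilon_r^2\varepsilon_m^2+\min\Bigl(\varepsilon_r^2,\varepsilon_m^2,\frac{|J|y^3\gamma^2}n\Bigr)\Bigr\}.
$$

*Proof.* Fix $j$ and put $v=v_j(n/y)\ge y/n$. Let $\theta^\circ$ attain $R_J$. Then $\|z^{\rm T}\theta^\circ\|\le2$ and $|z^{\rm T}\theta^\circ|\le C\bar k^{1/2}$. With probability at least $1-C/n$,
$$
|\hat b_j-\psi(z)-{\rm E}_0[zB_j]|_\infty\le C\sqrt v,
$$
$$
\max_{l,l'}|(\hat\Sigma-\Sigma)_{ll'}|\le C\sqrt{y/n},\qquad |(\hat\Sigma-\Sigma)\theta^\circ|_\infty\le C\sqrt{y/n}.
$$
For the first bound, Lemma 1 and Chebyshev's inequality give failure probability at most $1/4$ for each coordinate in each block. The median then fails with probability at most $e^{-y/8}\le1/(nk)$. The other two bounds follow from the inequalities of Hoeffding and Bernstein and a union bound.

On this event the minimizer $\bar\theta$ exists, provided that $c$ is small. We use the usual argument for penalized least squares (Bunea et al., 2007). Put $t=\bar\theta-\theta^\circ$ and $g=z^{\rm T}t$, so that
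$$
|t|_1\le C(|\bar\theta|_0+|J|)^{1/2}\|g\| .
$$
Fix a small $\eta>0$. If $c$ is small enough, then $|t^{\rm T}(\hat\Sigma-\Sigma)t|\le\eta\|g\|^2$. The inequality ${\rm IC}_j(\bar\theta)\le{\rm IC}_j(\theta^\circ)$ gives
$$
\begin{aligned}
R(z^{\rm T}\bar\theta)-R_J
&\le\eta\|g\|^2+C\bigl[\{v(|\bar\theta|_0+|J|)\}^{1/2}+\|B_j\|\bigr]\|g\|+Av(|J|-|\bar\theta|_0)\\
&\le3\eta\|g\|^2+2Av|J|+C\|B_j\|^2/\eta,
\end{aligned}
$$
where $A$ is a large multiple of $1/\eta$.

Since $\|g\|^2\le2R(z^{\rm T}\bar\theta)+2R_J$, a small enough $\eta$ yields
$$
R(z^{\rm T}\bar\theta)\le(1+\epsilon)R_J+C(v|J|+\|B_j\|^2).
$$
Truncation does not increase the risk, and it bounds the risk by $16$ outside the event. Apply Lemma 2 with $b=4$ and take the best $j$. ∎

Up to the powers of $y$, the remainder is that of Theorem 2 with $J$ known. The term $\gamma^2/n$ does not depend on the number of candidates.

Reliable selection is impossible beyond the threshold. Take $k=2$ and $p\ge n^{3/2}$. By (7) and Pinsker's inequality, there is a constant $c_0>0$ such that every test of $a=0$ against $a=c_0x_2$ has worst-case error probabilities over $\mathcal P_{\rm OR}\cup\mathcal P_{\rm PS}$ that sum to at least $1/2$.

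## 5 Logistic propensity scores

### 5.1 Unrestricted trends

The next result explains the use of linear odds in the preceding sections.

**Theorem 4.** Let $\ell\ge2$ and $p\ge2\ell$. Let $\Lambda$ be positive and continuous on an open interval, and not a polynomial of degree less than $\ell$. Consider the distributions satisfying Assumptions 1–3 with $k=1$ and $r\propto\Lambda(x^{\rm T}\alpha')$ for some $\alpha'$. Over this class, the minimax mean squared error for the ATT is at least
$$
c_{\Lambda,\ell}\,(1\wedge\gamma^\ell/n).
$$
This holds even if the control covariate distribution is known.

*Proof.* A continuous function whose $\ell$th differences all vanish on an interval is a polynomial of degree less than $\ell$ there. Cover the domain by open intervals on which $\Lambda$ varies by a factor of at most $1+1/(2\ell)$. On at least one of them, some $\ell$th difference is nonzero.

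Let $S_1,\dots,S_\ell$ be independent uniform signs among controls. We can therefore choose $t_0$ and $t_1$ so that
$$
r\propto\Lambda\{t_0+t_1(S_1+\dots+S_\ell)\}
$$
satisfies $|r-1|\le1/(2\ell)$ and $\kappa={\rm E}_0[rS_1\cdots S_\ell]\ne0$.

Encode $\ell$ factors in $x$ as in Section 3.3, with $K=\lfloor p/(2\ell)\rfloor$. Let $\Delta=\pm1$, $m=\pm\eta S_1\cdots S_\ell$ and $a=-m$, where $\eta\le1/2$. Then $|x^{\rm T}\alpha|\le3/2$ and $\beta=0$, so the assumptions hold. The control covariate distribution depends neither on $\xi$ nor on the sign of $m$.

The two ATTs are $\mp\eta\kappa$, and the two latent laws agree once any $S_t$ is removed. Lemma 3 with $j=\ell$ bounds the divergence by $C_\ell n\eta^2/\gamma^\ell$. The two-point lemma finishes the proof. ∎

Thus only affine odds allow the threshold $p^{1/2}$ when the trend is unrestricted. For logistic or probit models the theorem applies with every $\ell$. Uniform consistency then fails whenever $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$.

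### 5.2 Normal covariates with omitted interactions

The thresholds $p^{1/2}$ and $p^{2/3}$ also occur with logistic propensity scores and continuous covariates. In this subsection, $z$ is a scalar that is uniform on $\{-1,1\}$ in both groups, and $x$ has no intercept. We replace Assumptions 2 and 3 by
$$
x\mid z,d\sim{\rm N}(d\Sigma_z\alpha_z,\Sigma_z),\qquad
\Delta\mid x,z,d\sim{\rm N}\{x^{\rm T}\beta_z+d(\theta_0+\theta_1z),\sigma^2\}.
$$
The unknown parameters satisfy
$$
(\Sigma_1+\Sigma_{-1})/2=I_p,\quad \Sigma_z\succeq I_p/2,\quad \sigma^2\in[1/2,1],\quad |\alpha_z|,|\beta_z|,|\theta_0|,|\theta_1|\le2 .
$$
Within each subgroup, the propensity score is logistic with slope $\alpha_z$. Let $\mathcal G_{\rm OR}$ impose $\beta_1=\beta_{-1}$, and let $\mathcal G_{\rm PS}$ impose $\alpha_1=\alpha_{-1}$.

**Theorem 5.** Let $p\ge2$. The minimax mean squared error has order $1\wedge\gamma/n$ for $\theta_0$ over $\mathcal G_{\rm OR}\cup\mathcal G_{\rm PS}$, and also for $\theta_1$ over either model alone. For $\theta_1$ over the union, it has order $1\wedge\gamma^2/n$.

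We need a continuous counterpart of Lemma 3. For $s\in\mathbb R^N$, let $\Gamma_s$ be the law of the $N\times K$ matrix
$$
X=s\xi^{\rm T}+W(I_K-\xi\xi^{\rm T}),
$$
where $\xi$ is uniform on the unit sphere and $W$ is an independent standard normal matrix. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $\mathcal W_2$ denote the quadratic Wasserstein distance. The use of couplings to compare outputs of a noisy channel is standard; see Polyanskiy and Wu (2016).

**Lemma 4.** Let $N\ge2$ and $K\ge10N$.

(i) If random vectors $S,S'$ satisfy ${\rm E}|S|^2\le2N$ and ${\rm E}|S'|^2\le2N$, then
$$
{\rm E}[H^2(\Gamma_S,\Gamma_{S'})]\le\frac18+\frac{CN}K{\rm E}|S-S'|^2 .
$$

(ii) Let $T=t+\sigma U$, where $t$ is fixed, $\sigma\le1$ and $U\sim{\rm N}(0,I_N)$. Let $X\mid T\sim\Gamma_T$. Then
$$
{\rm E}\bigl[\mathcal W_2^2\{\mathcal L(U\mid X),{\rm N}(0,I_N)\}\bigr]\le\frac{CN}K{\rm E}|T|^2 .
$$

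*Proof.* By rotational invariance, $XX^{\rm T}=ss^{\rm T}+Y$ is sufficient for $s$. The matrix $Y$ is Wishart with $K-1$ degrees of freedom. Its density on the positive definite cone is
$$
f(Y)\propto\det(Y)^{\nu/2}e^{-{\rm tr}(Y)/2},\qquad \nu=K-N-2\ge16 .
$$
Extended by zero, $f$ is twice continuously differentiable with integrable derivatives, and $\sqrt f$ is continuously differentiable. The inverse Wishart moment formula (von Rosen, 1988) states that
$$
{\rm E}[Y^{-2}]=\frac{K-2}{(K-N-1)(K-N-2)(K-N-4)}I_N .
$$
Hence the Fisher information for a shift in a symmetric direction $D$ satisfies
$$
{\rm E}[(\partial_D\log f)^2]=\frac\nu2{\rm E}[{\rm tr}(Y^{-1}DY^{-1}D)]\le\frac\nu2{\rm tr}(D\,{\rm E}[Y^{-2}]D)\le\frac{C\|D\|_{\rm F}^2}K . \tag{8}
$$
Integrating the derivative of $\sqrt f$ along the shift $ss^{\rm T}-s's'^{\rm T}$ gives
$$
H^2(\Gamma_s,\Gamma_{s'})\le C(|s|+|s'|)^2|s-s'|^2/K .
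$$
The event that $|S|^2$ or $|S'|^2$ exceeds $64N$ has probability at most $1/16$, and $H^2\le2$. This proves (i).

The Gaussian transportation and logarithmic Sobolev inequalities (Talagrand, 1996; Gross, 1975) together state the following. A law with density $\varphi$ relative to ${\rm N}(0,I_N)$ is at squared $\mathcal W_2$ distance from it at most the expectation of $|\nabla\log\varphi|^2$ under that law.

For the posterior of $U$, we have $\varphi\propto f(XX^{\rm T}-TT^{\rm T})$. Average over $X$ and apply (8), conditionally on $T$, in each of the $N$ directions $D=e_iT^{\rm T}+Te_i^{\rm T}$. Each has $\|D\|_{\rm F}^2\le4|T|^2$, which proves (ii). ∎

*Proof of Theorem 5.*

**Upper bounds.** Use the statistics of Section 2.2, noting that $\psi(1)=\theta_0$ and $\psi(z)=\theta_1$. Formula (1) still holds.

In $\mathcal G_{\rm OR}$, $\beta$ is the common $\beta_z$, so $\tilde m=0$. In $\mathcal G_{\rm PS}$, $\alpha$ is the common $\alpha_z$, so ${\rm E}_0[\tilde rx\mid z]=0$. Both $m$ and $\tilde m$ are linear in $x$ given $z$. Thus, for $g\in\{1,z\}$, each singly robust statistic is unbiased in its own model, and $\hat\psi_{\rm DR}(g)$ is unbiased in both. Moreover, $\hat\psi_{\rm OR}(1)$ and $\hat\psi_{\rm PS}(1)$ always have the same expectation, ${\rm E}_1[\Delta]-\alpha^{\rm T}\beta$.

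The covariance matrices of $\hat\alpha$ and $\hat\beta$ are at most $CI_p/n$. Normal fourth moments bound the three conditional variances by
$$
\frac{C(1+|\hat\beta|^2)}n,\qquad \frac{C(1+|\hat\alpha|^2)}n,\qquad \frac{C(1+|\hat\alpha|^2)(1+|\hat\beta|^2)}n .
$$
In (1), the linear parts have bounded coefficient vectors, and $\|M_g\|_{\rm F}^2\le Cp$. The variances are therefore at most $Cv_j(n)$. Truncating the estimators to $[-2,2]$ gives the upper bounds.

**Lower bound for $\theta_1$ over the union.** Given $(z,d)$, let $(x,\Delta)$ be jointly normal with
$$
{\rm E}[x]=d\mu_z,\quad {\rm var}[x]=\Sigma_z,\quad {\rm E}[\Delta]=0,\quad {\rm var}[\Delta]=1,\quad {\rm cov}[x,\Delta]=b_z .
$$
Then $\alpha_z=\Sigma_z^{-1}\mu_z$, $\beta_z=\Sigma_z^{-1}b_z$ and $\sigma^2=1-b_z^{\rm T}\beta_z$, and the effect is $-\mu_z^{\rm T}\beta_z$.

Let $N=2n$ and $K=\lfloor p/2\rfloor$. Let $\xi,\zeta$ be independent uniform unit vectors on two disjoint blocks of $K$ coordinates. For $0<\eta\le1/2$, take $\mu_z=\xi+\eta z\zeta$ and $b_z=\zeta/2$, and compare
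$$
{\rm O}:\ \Sigma_z=I_p,\qquad {\rm P}:\ \Sigma_z=I_p+\eta z(\xi\zeta^{\rm T}+\zeta\xi^{\rm T}).
$$
Under O, $\beta_z=\zeta/2$ and $\theta_1=-\eta/2$. Under P, $\alpha_z=\xi$ and $\theta_1=0$. All parameter constraints hold. The two hypotheses differ only in the covariance matrices of the covariates.

If $K<10N$, then $\gamma\le C$. Even with $\xi,\zeta$ revealed, the divergence is at most $CN\eta^2$, which suffices. Suppose from now on that $K\ge10N$.

Condition on all values of $(z_i,d_i,\Delta_i)$, whose law is the same under O and P. The variables $S_i=\xi^{\rm T}x_i$ and $T_i=\zeta^{\rm T}x_i$ can be written as
$$
T_i=\eta z_id_i+\frac{\Delta_i}2+\frac{\sqrt3}2U_i,\qquad
S_i=d_i+\tau z_iU_i+\sqrt{1-\tau^2}\,Z_i .
$$
Here $U_i,Z_i$ are independent standard normal variables, with $\tau=0$ under O and $\tau=2\eta/\sqrt3$ under P. Given $(S,T)$, the two blocks $X',X''$ of the design matrix are independent, with laws $\Gamma_S$ and $\Gamma_T$. Any remaining coordinate is independent noise. The law of $X''$ is the same under both hypotheses.

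Given $X''$, optimally couple a posterior draw $U$ with a standard normal vector $U'$. Construct $S$ and $S'$ from them using the same $Z$ and $\tau=2\eta/\sqrt3$. Then $S$ has its conditional law under P, and $S'$ has its conditional law under O. After averaging over all conditioning variables, Lemma 4(ii) gives
$$
{\rm E}|S-S'|^2\le C\eta^2N^2/K .
$$
By joint convexity of $H^2$ and Lemma 4(i), the two averaged laws of the data satisfy
$$
H^2\le\frac18+\frac{C\eta^2N^3}{K^2}.
$$
For $\eta^2=c(1\wedge\gamma^2/n)$, their total variation distance is at most $1/2$. The two-point lemma gives the lower bound $c\eta^2$.

**The remaining lower bounds.** Take $\Sigma_z=I_p$ and compare $\eta>0$ with $\eta=0$ in the following families:

- $\mu_z=\eta\xi$ and $b_z=\xi/2$, for $\theta_0$;
- $\mu_z=\eta z\xi$ and $b_z=\xi/2$, for $\theta_1$ in $\mathcal G_{\rm OR}$;
- $\mu_z=\xi$ and $b_z=\eta z\xi$, for $\theta_1$ in $\mathcal G_{\rm PS}$.

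In each family, the target changes by at least $\eta/2$ and the law of $(z,d,\Delta)$ is unchanged. Given these variables, common normal noise couples the two versions of $S$ with ${\rm E}|S-S'|^2\le CN\eta^2$.

If $K\ge10N$, Lemma 4(i) gives $H^2\le1/8+C\eta^2N^2/K$. Otherwise the direct divergence bound $CN\eta^2$ applies. Take $\eta^2=c(1\wedge\gamma/n)$. ∎

## 6 Discussion

The need for second-order moments found by Baba and Ninomiya (2025) is not specific to their estimator. In the models studied here, these moments reveal which working model to trust, and no estimator avoids the cost of learning them. If one model is exactly correct, this cost is paid once. If both are appreciably wrong, Theorem 1 shows that obtaining a product bias requires paying it for every effect parameter. The proofs apply unchanged under ignorable treatment assignment, with the outcome in place of $\Delta$.

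The separation in rates occurs only when $p/n\to\infty$. For $p=O(n)$, the new terms in Theorem 1 are absorbed by $k/n$. The upper bounds use the known second-moment matrix of the controls. Some information of this kind is needed to go far beyond $p=n$: for a categorical covariate with unknown cell probabilities, Zeng et al. (2024) show that even the average effect requires a sample size of order at least $p/\log p$.

We have not determined the minimax risk when that matrix is only partly known, or whether the powers of the logarithm in Theorem 3 can be reduced. The constants in the procedures have not been optimized, and their finite-sample performance has not been studied numerically.

## References

Abadie, A. (2005). Semiparametric difference-in-differences estimators. *Review of Economic Studies* 72, 1–19.

Baba, T. and Ninomiya, Y. (2025). Covariate balancing estimation and model selection for difference-in-differences approach. arXiv preprint.

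Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bunea, F., Tsybakov, A. B. and Wegkamp, M. H. (2007). Aggregation for Gaussian regression. *Annals of Statistics* 35, 1674–1697.

Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv:2309.01362.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Dukes, O., Shahn, Z., Robins, J. and Rotnitzky, A. (2026). Difference-in-differences for heterogeneous effects of general treatment strategies accounting for time-varying covariates. arXiv:2610.22113.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97, 1061–1083.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

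Joly, E. and Lugosi, G. (2016). Robust estimation of U-statistics. *Stochastic Processes and their Applications* 126, 3760–3773.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

Kline, P. (2011). Oaxaca–Blinder as a reweighting estimator. *American Economic Review* 101(3), 532–537.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Lan, H. and Syrgkanis, V. (2024). Causal Q-aggregation for CATE model selection. *Proceedings of AISTATS*. arXiv:2310.16945.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

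Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54, 4750–4755.

Polyanskiy, Y. and Wu, Y. (2016). Dissipation of information in channels with input constraints. *IEEE Transactions on Information Theory* 62, 35–55.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Sant'Anna, P. H. C. and Zhao, J. (2020). Doubly robust difference-in-differences estimators. *Journal of Econometrics* 219, 101–122.

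Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6, 587–600.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics* 15, 97–109.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
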